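# A Short Proof that the Value of Stochastic Modeling Is NP-Hard to Evaluate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Before paying for a detailed model of uncertain costs, a decision maker would like to know how much that model could save. Delage, Arroyo, and Ye call this amount the value of stochastic modeling. Their theorem that it is NP-hard to evaluate rests on duality for moment problems and on the equivalence of optimization and separation. We give a direct reduction from 3-SAT that needs neither tool. As in their construction, all decisions are continuous, the first stage has one variable, the candidate decision solves the mean value problem, and the costs have zero mean and covariance at most the identity. In our instances, the value of stochastic modeling is exactly 1 if the formula is satisfiable and exactly 0 otherwise. The same argument therefore gives strong NP-hardness and, unless P = NP, excludes polynomial-time approximation within any finite factor.

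## 1 Introduction

Planning decisions must often be made when only a few moments of future costs are known. One can then replace the costs by their means and solve the resulting mean value problem (MVP). For two-stage linear programs with cost uncertainty, Delage, Arroyo, and Ye [5] show that this choice minimizes the worst-case expected cost over a broad family of distributional sets. They go on to ask how much could be saved by learning the true distribution, and call the largest possible saving the value of stochastic modeling (VSM). Their Theorem 4.3, which they introduce as their main result in Section 4.1, states that evaluating the VSM is NP-hard.

The argument in [5] has several stages. It reduces the VSM to a moment problem, dualizes that problem, and relates the separation problem of the dual to norm maximization and then to Partition. Along the way, it twice invokes the equivalence of optimization and separation [8], which rests on the ellipsoid method.

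In this paper, we write down a worst-case distribution instead. We represent each Boolean variable of a formula by a product of three signs. Any two of these signs can be chosen freely, so a satisfying assignment yields a random cost vector with zero mean and identity covariance. The matching upper bound comes from $2ab\le a^2+b^2$. The only outside result that we use is the NP-completeness of 3-SAT.

Apart from [5], the closest work is that of Bertsimas, Doan, Natarajan, and Teo [3]. They prove NP-hardness for minimax programs with a random right-hand side and known first and second moments, also by way of a dual separation problem. The same route is taken for a related moment bound in the recent paper [11]. Hardness is known as well for worst-case expectations under given marginals [4] or over Wasserstein balls [9, 12], and for regret over Wasserstein balls [6]. The reductions in [9, 12] avoid separation, but these distributional sets impose no identity bound on the covariance matrix. We know of no earlier direct reduction under that bound.

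Our ingredients are classical. We take from [5] the scalar first-stage decision that scales the recourse polytope. The link between integrality and points of largest norm in a polytope underlies hardness results such as [10], and is used in [5]. Our inequalities are the canonical cuts of Balas and Jeroslow [1]. Replacing a variable by a parity of new variables is standard in proof complexity (see [2]). Three random signs with a prescribed product form Bernstein's example of pairwise independence. What we add is the use of this encoding to meet the covariance constraint.

Section 2 recalls the model, Section 3 contains the reduction and its consequences, and Section 4 concludes.

## 2 Two-Stage Programs with Uncertain Costs

The programs under study have the form

$$
\underset{x\in\mathcal X}{\text{minimize}}\quad c_1^{\mathsf T}x+\mathbb E_F[h(x,\xi)],
\qquad
h(x,\xi):=\min_{y\in\mathcal Y(x)}\ \xi^{\mathsf T}C_2y ,
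$$

where $\xi\in\mathbb R^d$ has distribution $F$. The feasible sets are $\mathcal X=\{x\mid A_1x\le b_1\}$ and $\mathcal Y(x)=\{y\mid A_2x+B_2y\le b_2\}$. The model permits integrality constraints, but we will not need them. The MVP is obtained by replacing $\xi$ with its mean $\mu$.

The distribution is only known to lie in a set $\mathcal D$. Following [5], the value of stochastic modeling at a candidate $x_1\in\mathcal X$ is

$$
\mathrm{VSM}(x_1):=\sup_{F\in\mathcal D}\Big\{c_1^{\mathsf T}x_1+\mathbb E_F[h(x_1,\xi)]-\min_{x\in\mathcal X}\big\{c_1^{\mathsf T}x+\mathbb E_F[h(x,\xi)]\big\}\Big\}. \tag{1}
$$

In [5], the set $\mathcal D$ consists of the distributions that have mean $\mu$, are supported on a given set $\mathcal S\ni\mu$, and satisfy $\mathbb E_F[\psi(\xi)]\le0$ for all $\psi$ in a given family of convex functions. Their hardness argument and ours both use the case

$$
\mathcal D(\mathbb R^d,0,I):=\big\{F\ \big|\ \mathbb E_F[\xi]=0,\ \ \mathbb E_F[\xi\xi^{\mathsf T}]\preceq I\big\},
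$$

which corresponds to the functions $\psi_v(\xi)=(v^{\mathsf T}\xi)^2-\|v\|^2$ for $v\in\mathbb R^d$. Norms are Euclidean throughout. Taking traces shows that every member of this set satisfies $\mathbb E_F[\|\xi\|^2]\le d$.

**Remark 2.1.** *The robustness of the MVP solution [5, Proposition 3.1] already has a very short proof, essentially the one in [5, Appendix C]. Suppose that $\mathcal D$ is nonempty and that $(x^*,y^*)$ solves the MVP with value $V$. Using $y^*$ in every scenario gives $x^*$ an expected cost of $V$ under each $F\in\mathcal D$. By Jensen's inequality, the point mass at $\mu$ belongs to $\mathcal D$, and under it no decision costs less than $V$. Thus $x^*$ minimizes the worst-case expected cost. We do not use this fact below.*

## 3 NP-Hardness of Evaluating the VSM

We reduce from the following problem, which is NP-complete [7, Section 3.1.1].

**3-SAT:** Given a nonempty set $\varphi$ of clauses on $n$ Boolean variables, each a disjunction of three literals on distinct variables, is there an assignment that satisfies every clause?

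### 3.1 From a Formula to a Stochastic Program

Write truth values as $\pm1$. Let $d=3n$, and give each Boolean variable its own block of three coordinates of $\mathbb R^d$. Three signs placed in a block *encode* the truth value equal to their product.

Each clause involves three blocks, hence nine coordinates. Exactly $4^3=64$ sign patterns on these coordinates encode values that falsify the clause. Extend each such pattern by zeros to a vector in $\{-1,0,1\}^d$, and let $Z$ be the set of vectors obtained from all the clauses. Our stochastic program is

$$
\underset{0\le x\le1}{\text{minimize}}\quad (d-1)x+\mathbb E_F[h(x,\xi)], \tag{2}
$$

where

$$
\begin{array}{rll}
h(x,\xi):=\ \underset{y}{\text{minimize}} & \xi^{\mathsf T}y\\
\text{subject to} & -x\le y_j\le x, & \forall\, j\in\{1,\dots,d\}\\
& z^{\mathsf T}y\le 7x, & \forall\, z\in Z .
\end{array}
$$

The recourse set $\mathcal Y(1)$ is a cube from which we have cut off the corners that encode falsifying assignments. It always contains the origin. The next lemma collects what we need to know about it.

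**Lemma 3.1.**

*(a) If $\varphi$ is unsatisfiable, then $\|y\|^2\le d-2$ for every $y\in\mathcal Y(1)$.*

*(b) If $\varphi$ is satisfiable, then there is a random vector $\zeta$ with values in $\mathcal Y(1)\cap\{-1,1\}^d$ such that $\mathbb E[\zeta]=0$ and $\mathbb E[\zeta\zeta^{\mathsf T}]=I$.*

**Proof:** (a) Choose signs $s_j\in\{-1,1\}$ with $s_jy_j=|y_j|$. The assignment encoded by $s$ falsifies some clause, so some $z\in Z$ agrees with $s$ on the set $J$ of that clause's nine coordinates and vanishes elsewhere. Hence $\sum_{j\in J}|y_j|=z^{\mathsf T}y\le7$. Since $|y_j|\le1$ for all $j$,

$$
\|y\|^2\le\sum_{j=1}^d|y_j|\le 7+(d-9)=d-2 .
$$

(b) Fix a satisfying assignment. Independently for each variable, draw its block of $\zeta$ uniformly from the four sign triples that encode its value. Any two positions in a block take each of the four possible pairs of signs in exactly one of these triples, because the product determines the third sign. The coordinates of $\zeta$ are therefore pairwise independent uniform signs, which gives both moment identities.

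Every outcome of $\zeta$ encodes the satisfying assignment, so it disagrees with each $z\in Z$ in at least one of the nine nonzero positions of $z$. Thus $z^{\mathsf T}\zeta\le8-1=7$, and $\zeta\in\mathcal Y(1)$. □

### 3.2 The Value of the Constructed Instance

We can now prove Theorem 4.3 of [5] in a stronger form.

**Theorem 3.2.** *Evaluating $\mathrm{VSM}(x_1)$ is strongly NP-hard when the dimension $d$ is part of the input. This holds even if all decisions are continuous, $\mathcal X=[0,1]$, $C_2=I$, $\mathcal D=\mathcal D(\mathbb R^d,0,I)$, and $x_1=0$ is the unique MVP solution. Specifically, for program (2) with this distributional set,*

$$
\mathrm{VSM}(0)=\begin{cases}1&\text{if }\varphi\text{ is satisfiable},\\ 0&\text{otherwise.}\end{cases}
$$

**Proof:** The MVP minimizes $(d-1)x$ over $[0,1]$, so its unique solution is $x_1=0$. Since $\mathcal Y(x)=x\mathcal Y(1)$, we have $h(x,\xi)=x\,h(1,\xi)$. The objective of (2) is then linear in $x$, and definition (1) becomes

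$$
\mathrm{VSM}(0)=\max\{0,\ W-(d-1)\},\qquad W:=\sup_{F\in\mathcal D}\mathbb E_F[-h(1,\xi)].
$$

The inequalities $-\xi^{\mathsf T}y\le\frac12(\|\xi\|^2+\|y\|^2)$ and $\mathbb E_F[\|\xi\|^2]\le d$ give

$$
W\ \le\ \frac12\Big(d+\max_{y\in\mathcal Y(1)}\|y\|^2\Big)\ \le\ d. \tag{3}
$$

If $\varphi$ is unsatisfiable, then (3) and Lemma 3.1(a) give $W\le d-1$, so $\mathrm{VSM}(0)=0$.

If $\varphi$ is satisfiable, take $\zeta$ from Lemma 3.1(b) and set $\xi=-\zeta$. The distribution of $\xi$ lies in $\mathcal D$, and the feasible recourse $y=\zeta$ shows that $-h(1,\xi)\ge\|\zeta\|^2=d$. With (3), this gives $W=d$, so $\mathrm{VSM}(0)=1$.

Finally, program (2) can be written down in polynomial time, and its data are integers of absolute value at most $d$. The hardness is therefore strong. □

Since $\varphi$ has at most $8\binom n3$ clauses, the size of the whole instance is polynomial in $d$. The problem is thus hard in terms of the dimension of the uncertain vector, as asserted in [5].

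The proof uses little about $\mathcal D$ and leaves a gap between the two cases. This has the following consequence.

**Corollary 3.3.** *For each $d$, fix a set $\mathcal D$ of distributions on $\mathbb R^d$ such that*

1. *every $F\in\mathcal D$ satisfies $\mathbb E_F[\xi]=0$ and $\mathbb E_F[\|\xi\|^2]\le d$, and*
2. *$\mathcal D$ contains every distribution of $d$ pairwise independent uniform signs.*

*Then Theorem 3.2 holds with this set in place of $\mathcal D(\mathbb R^d,0,I)$. Unless P = NP, no polynomial-time algorithm approximates $\mathrm{VSM}(0)$ on all programs (2) with absolute error below $1/2$, or within any finite multiplicative factor.*

**Proof:** These two conditions are the only properties of $\mathcal D$ used above. Either kind of approximation distinguishes the value 0 from the value 1, and so decides 3-SAT. □

Besides $\mathcal D(\mathbb R^d,0,I)$ itself, the corollary covers the zero-mean distributions with covariance exactly $I$, those with unit variances, and those supported on $[-1,1]^d$.

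**Remark 3.1.** *The hard instances in [5] intersect the cube with one equation $a^{\mathsf T}y=0$, where we use the inequalities indexed by $Z$. That equation is not part of the statement of their Theorem 4.3. We neither use nor reprove their Lemma 4.2, which concerns that particular polytope.*

## 4 Conclusion

We have derived the NP-hardness of the value of stochastic modeling from one explicit distribution and one quadratic inequality. Encoding each truth value by three signs makes the covariance constraint hold automatically, which removes the need for duality and separation. The reduction also bears on the search for tighter VSM bounds proposed in [5]. Unless P = NP, a polynomial-time bound with a guaranteed ratio to the VSM must rely on structure that program (2) lacks.
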